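# On the transition between two powerflow solutions: switching overvoltages in the Telegrapher's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the voltage of one generator is switched, a network of Telegrapher's equations with linear coupling conditions passes from one powerflow solution to another. We ask how high the voltage rises on the way. For connected networks in which each generator has one line, we bound the peak logarithmically in the inverse switching time and in the inverse of the smallest loss rate. For lossless networks with arbitrary travel times and generic surge admittances, the response to a voltage jump is bounded if and only if the travel times are commensurate. If there are at least two lines, then for almost every choice of the line at the switched generator the peak after a jump is at least of order $\log\log(1/\varepsilon)$, where $\varepsilon$ is the largest loss rate. For such networks without losses we also find the exact leading constants for the peaks on that line.

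## 1 Introduction

The operation of a power network is usually simulated as a sequence of powerflow solutions. Fokken and Göttlich [FG21] support this practice by identifying them with periodic solutions of the Telegrapher's equations that are exponentially stable in $L^2$; see [EK18] for related results. They also sketch convergence in the supremum norm for equal line parameters and smooth data. Switching a generator, however, creates a jump, and the insulation of a line has to withstand the peak voltage. This leads to our question: *does the peak between two powerflow solutions stay bounded as the losses become small?*

On a single lossless line a jump is at most doubled. On networks, the transient can be computed over finite times by following all reflections [Bew33]. For the equivalent problem of a layered elastic strip with equal travel times, the step response is a finite trigonometric sum, and its amplitude has been optimized in [VGA09]. We know of no earlier result that decides the question for incommensurate travel times.

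We show that the answer depends on the arithmetic of the travel times. Without losses, the peak is finite if they are commensurate. If they are not, and the surge admittances are generic, a single jump produces arbitrarily high voltages. The growth is at most logarithmic in time.

The lower bounds require many eigenfrequencies without additive relations. Kurasov and Sarnak [KS20] found that spectra of metric graphs can span infinite-dimensional spaces over $\mathbb Q$. This does not suffice here, since we need a positive proportion of the spectrum and, for a rate, lower bounds on linear forms. Sarnak's question on independence for generic lengths, recorded in [Alo22], concerns equal admittances. We vary the admittances and do not address that question.

Section 2 contains the setting and the upper bound. Section 3 reduces lower bounds to a property of the eigenfrequencies. Section 4 proves the dichotomy, and Section 5 gives the rate and the exact constants.

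## 2 Structure of the switching transient

### 2.1 Network setting

Consider a finite connected graph without loops or parallel lines, whose nodes are generators and loads. Each generator belongs to exactly one line. Line $e$ has length $\ell_e$ and parameters $L_e,C_e>0$ and $R_e,G_e\ge0$. Its travel time and surge admittance are
$$\tau_e=\ell_e\sqrt{L_eC_e},\qquad Y_e=\sqrt{C_e/L_e}.$$
In the travel time coordinate $z\in[0,\tau_e]$, the Telegrapher's equations for $u=(v,i)$ read
$$v_t+Y_e^{-1}i_z+\tfrac{G_e}{C_e}v=0,\qquad i_t+Y_ev_z+\tfrac{R_e}{L_e}i=0. \tag{1}$$
As in [FG21], the voltage is continuous at the nodes, generators prescribe the voltage and loads prescribe the net current.

Let $\mu$ and $\varepsilon$ be the smallest and largest of the loss rates $G_e/C_e$, $R_e/L_e$. We assume $\varepsilon\le1$. Positive constants $c,C,A$ may change from line to line. Unless stated otherwise, they depend only on the graph, the $\tau_e$ and the $Y_e$. The imaginary unit is $j$.

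We use the norm $\|u\|^2=\sum_e\int (Y_ev^2+i^2/Y_e)\,dz$. With homogeneous coupling conditions, (1) defines a semigroup $S(t)$ with generator $\mathcal A$, and the energy estimate gives $\|S(t)\|\le e^{-\mu t}$. On $D(\mathcal A)$ the graph norm is equivalent to the edgewise $H^1$-norm, uniformly in the losses.

Fix a generator $g$ whose line, the *feeder*, ends at a load $n$. Its parameters are written $\tau,Y$, and $z=0$ corresponds to $g$. Let $u^{\rm old},u^{\rm new}$ be powerflow solutions, that is, sinusoidal solutions of a common frequency $\omega$, whose data differ only at $g$. Put
$$J=v_g^{\rm new}(0)-v_g^{\rm old}(0),\qquad K=\sup_t\big(\|u^{\rm old}(t)\|_{H^1}+\|u^{\rm new}(t)\|_{H^1}\big).$$
Then $|J|\le CK$. For fixed data, $K$ stays bounded as $\varepsilon\to0$ if $\omega$ is not an eigenfrequency of the lossless network.

Let $u=u^{\rm old}$ for $t\le0$. During a switching time $\delta\in[0,1]$, the voltage at $g$ is $(1-t/\delta)v_g^{\rm old}+(t/\delta)v_g^{\rm new}$, and afterwards it is $v_g^{\rm new}$. The case $\delta=0$ is a sudden switch, and we set $1/0=\infty$. The peak voltage at $n$ is
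$$\mathcal P=\operatorname*{ess\,sup}_{t\ge\delta}|v(t,n)|.$$

### 2.2 A logarithmic upper bound

**Theorem 1.** *For all $t\ge\delta$,*
$$\|u(t)-u^{\rm new}(t)\|_\infty\le C\big(K+|J|\log(2+\min\{t,1/\delta\})\big)e^{-\mu t}.$$
*In particular, $\mathcal P\le CK+C|J|\log(2+\min\{1/\mu,1/\delta\})$.*

We prepare the proof with three lemmas. Let $w_*=(1-z/\tau,0)$ on the feeder and $w_*=0$ elsewhere, and put
$$W(t)=W_0(t)=S(t)w_*,\qquad W_h(t)=\frac1h\int_0^hW(t+s)\,ds.$$

**Lemma 2.** *For $t\ge\delta$ we have $\|u(t)-u^{\rm new}(t)+JW_\delta(t-\delta)\|_\infty\le CKe^{-\mu t}$.*

*Proof.* Let $y=u^{\rm old}-u^{\rm new}$. The element $y(0)+Jw_*$ lies in $D(\mathcal A)$ and has graph norm at most $CK$. This settles $\delta=0$.

For $\delta>0$, the solution is an average of suddenly switched solutions:
$$u(t)-u^{\rm new}(t)=S(t-\delta)\,\frac1\delta\int_0^\delta S(\delta-s)y(s)\,ds .$$
Apply the identity
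$$\mathcal A\int_0^tS(t-s)f(s)\,ds=S(t)f(0)-f(t)+\int_0^tS(t-s)f'(s)\,ds \tag{2}$$
with $t=\delta$ and $f(s)=(y(s)-y(0))/\delta$. Since $\|y'\|\le CK$, replacing $y(s)$ by $y(0)$ changes the average by at most $CK$ in the graph norm. ∎

**Lemma 3.** *We have $\|W_h(t)-W_{2h}(t)\|_\infty\le Ce^{-\mu t}$ for $0<h\le1$, and $\|W_h(t)\|_\infty\le Ce^{-\mu t}$ for $1\le h\le2$.*

*Proof.* For $h\le2$, the function $\min\{1,z/h\}\,w_*$ lies in $D(\mathcal A)$. It has graph norm at most $Ch^{-1/2}$ and distance at most $Ch^{1/2}$ from $w_*$. Hence $\|S(h)w_*-w_*\|\le Ch^{1/2}$.

Since $\mathcal AW_h(0)=(S(h)w_*-w_*)/h$, we obtain
$$\|W_h(t)\|_{H^1}\le Ch^{-1/2}e^{-\mu t},\qquad \|W_h(t)-W_{2h}(t)\|\le Ch^{1/2}e^{-\mu t}.$$
Now use $\|w\|_\infty^2\le C\|w\|\,\|w\|_{H^1}$. ∎

**Lemma 4.** *There is a function $U$ with $\|U(t)+W(t)\|_\infty\le C$ and the following property. At every point $z$ and for $T\ge2$, each component of $U(\cdot,z)$ is on $[0,T]$ the sum of*

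- *a function with $\frac12$-Hölder constant at most $CT^A$, and*
- *a step function of total variation at most $CT^A$, which jumps only at times $\sum_em_e\tau_e\pm z$ with integers $0\le m_e\le CT$.*

*Proof.* Let $U$ be the solution that starts from zero, with voltage $e^{-t}$ at $g$ and all other data zero. Let $\tilde{\mathcal A}$ be the differential expression of $\mathcal A$. Then
$$U(t)=e^{-t}w_*-W(t)+\int_0^tS(t-s)e^{-s}(w_*+\tilde{\mathcal A}w_*)\,ds,$$
so (2) bounds $U+W$. The Laplace transform of $U$ is $H(s)/(s+1)$, where
$$H(s)=w_*+(s-\mathcal A)^{-1}(\tilde{\mathcal A}-s)w_*.$$
For $\sigma=\operatorname{Re}s\in(0,1]$ this gives $\|H(s)\|_\infty\le C(1+|s|)^2/\sigma$.

On line $e$ we have
$$H(s)=\alpha_e^+(1,y_e)e^{-\gamma_ez}+\alpha_e^-(1,-y_e)e^{-\gamma_e(\tau_e-z)}, \tag{3}$$
with $\gamma_e=\sqrt{s+G_e/C_e}\sqrt{s+R_e/L_e}$ and $y_e=Y_e\sqrt{s+G_e/C_e}/\sqrt{s+R_e/L_e}$. The $\alpha_e^\pm$ are rational functions of the $y_e$ and of $q_e=e^{-\gamma_e\tau_e}$.

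Regard these as independent variables with $|q_e|\le1-\sigma$ and $|y_e-Y_e|\le c\sigma^2$. The admittance matrix of a line has eigenvectors $(1,\pm1)$ and eigenvalues $y_e(1\mp q_e)/(1\pm q_e)$. They have real part at least $c\sigma$ and modulus at most $C/\sigma$. The nodal admittance matrix restricted to the loads therefore has an inverse of norm at most $C/\sigma$. Thus the $\alpha_e^\pm$ are holomorphic on this set and bounded by $C\sigma^{-3}$.

Define $\tilde H$ by (3) with $y_e$ replaced by $Y_e$ and $\gamma_e$ by $s+\frac12(G_e/C_e+R_e/L_e)$, also inside $\alpha_e^\pm$. For large $|s|$ both changes are $O(1/|s|)$. Cauchy's estimates for $|s|\ge C\sigma^{-2}$, and the preceding bounds for smaller $|s|$, give
$$\|H(s)-\tilde H(s)\|_\infty\le C\sigma^{-A}(1+|s|)^{-1}.$$
Inverting $(H-\tilde H)/(s+1)$ on the line $\sigma=1/T$ gives a function with the stated Hölder bound.

Finally, for $y_e=Y_e$ the Taylor coefficient of $q^m$ in $\alpha_e^\pm$ is $O((1+|m|)^3)$. So each component of $\tilde H/(s+1)$ is the transform of $\sum_{t_p\le t}\xi_pe^{-(t-t_p)}$, with times $t_p$ of the stated form and $\sum_{t_p\le T}|\xi_p|\le CT^A$. This is a step function plus a Lipschitz function, with the required bounds. ∎

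*Proof of Theorem 1.* Summing Lemma 3 over $h=\delta,2\delta,\dots$ gives $\|W_\delta(t)\|_\infty\le C\log(2+1/\delta)e^{-\mu t}$. By Lemma 2 it remains to show $\|W(t)\|_\infty\le C\log(2+t)e^{-\mu t}$. Subtracting $\mu$ from all loss rates, we may assume $\mu=0$.

Fix $t$ and $z$, and put $T=t+2$. Let $f_h$ be the mean over $[t,t+h]$ of a component of $U(\cdot,z)$. Let $d(h)$ be the largest distance from $t$ to a jump in $(t,t+2h)$, or zero if there is none. A unit jump at distance $d<2h$ changes $f_h-f_{2h}$ by at most $d/h$. Lemmas 3 and 4 thus give $|f_1|\le C$ and
$$|f_h-f_{2h}|\le C\min\big\{1,\;T^A\big(\sqrt h+d(h)/h\big)\big\}. \tag{4}$$

The distances to the jumps are integer combinations, with coefficients $O(T)$, of the numbers $\tau_e,z,t$. Let $m$ be the number of lines plus two. By Cramer's rule, any $m+1$ distances satisfy a nontrivial integer relation with coefficients $O(T^m)$. For a suitable $Q=CT^m$, there are therefore no $m+1$ positive distances of which each exceeds $Q$ times the previous one. So the positive distances are covered by at most $m$ intervals $[d_l,Qd_l]$.

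Sum (4) over dyadic $h\le1$. The term $\sqrt h$ contributes $O(\log T)$. Each interval contributes at most
$$C\sum_{h>d_l/2}\min\{1,T^AQd_l/h\}=O(\log T).$$
This proves the bound for almost all $(t,z)$. Continuity in $L^2$ extends it to every $t$. ∎

## 3 From eigenfrequencies to overvoltages

In the lossless network with homogeneous data, $v_{tt}+\mathcal Lv=0$. Here $\mathcal L=-\partial_z^2$ is self-adjoint in $L^2(Y_e\,dz)$. The conditions are $\psi=0$ at generators, and continuity together with $\sum_eY_e\,\partial\psi_e=0$ at loads, where derivatives point into the lines.

The *eigenfrequencies* are the square roots of the positive eigenvalues. Their number in a unit interval is bounded, because decoupling the lines is a finite rank perturbation of the resolvent.

Let $\lambda_1<\lambda_2<\dots$ be those with an eigenfunction that does not vanish identically on the feeder. Take the normalized eigenfunction $\psi_k$ orthogonal to all that do vanish there. On the feeder, $\psi_k=\sqrt{a_k/Y}\sin\lambda_kz$ with $0<a_k\le C$. Put
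$$b_k=\frac{a_k}{\lambda_k}\Big(1-\frac{\sin\lambda_k\tau}{\lambda_k\tau}\Big),\qquad s_k=\frac{\sin(\lambda_k\delta/2)}{\lambda_k\delta/2},$$
with $s_k=1$ for $\delta=0$. Then $b_k$ is comparable to $a_k/\lambda_k$. Expanding $w_*$, the lossless $W_\delta$ on the feeder is
$$W^{0}_\delta(t,z)=\sum_kb_ks_k\Big(\sin\lambda_kz\,\cos\lambda_k(t+\tfrac\delta2),\;-Y\cos\lambda_kz\,\sin\lambda_k(t+\tfrac\delta2)\Big). \tag{5}$$

If $w$ solves the lossless equations on the feeder with a source $f$, integration along characteristics gives
$$\|w(\cdot,z)\|_{L^2(t,t+1)}\le C\sup_{t\le s\le t+1+\tau}\big(\|w(s)\|+\|f(s)\|\big). \tag{6}$$
Hence (5) converges at each $z$ in $L^2(t,t+1)$, uniformly in $t$.

A sequence is *dissociated* if it satisfies no nontrivial finite relation with coefficients in $\{0,\pm1,\pm2\}$. For a set $\mathcal S\subset\{\lambda_k\}$ put $\mathcal S_N=\mathcal S\cap(0,N]$. Let $\Delta(N)$ be the minimum of

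- the numbers $1$ and $\lambda_1$,
- the distances from each element of $\mathcal S_N$ to the other $\lambda_k$,
- the numbers $|\sum_{\lambda\in\mathcal S_N}m_\lambda\lambda|$ with $m\ne0$ and $m_\lambda\in\{0,\pm1,\pm2\}$.

If $\mathcal S$ is dissociated, then $\Delta(N)>0$. The next lemma uses a Riesz product with a small parameter, a device from the theory of Sidon sets [Dru70].

**Lemma 5.** *Let $c_k=b_k|\sin\lambda_k\tau|$, and let $\mathcal S$ be dissociated with*
$$\sum_{\lambda_k\in\mathcal S_N}c_k\ge c\log N-C\qquad(N\ge2). \tag{7}$$
*Then, with new constants depending on those in (7), $\mathcal P\ge c|J|\log N-CK$ whenever $N\ge2$, $\delta\le1/N$ and $\varepsilon\le\Delta(N)e^{-CN}$.*

*Proof.* The voltage of (5) at $n$ is $f(t)=\sum_kc_ks_k\cos(\lambda_kt+\vartheta_k)$ with suitable phases. Here $s_k\ge\frac12$ for $\lambda_k\le N$. For $0<\eta\le\frac12$ let
$$\Pi(t)=\prod_{\lambda_k\in\mathcal S_N}\big(1+2\eta\cos(\lambda_kt+\vartheta_k)\big)\ge0 .$$
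This product has at most $e^{CN}$ frequencies $\nu$. They are $\Delta$-separated, where $\Delta=\Delta(N)$, and satisfy $|\nu|\le CN^2$. A signed sum of $l$ elements of $\mathcal S_N$ has a coefficient of modulus $\eta^l$.

Rescale a fixed smooth probability density supported in $(0,1)$ to a density $\rho_T$ on $(0,T)$. Its Fourier transform is $O((T\xi)^{-2})$. Take $T=e^{C_1N}/\Delta$ with $C_1$ large. Then $\int\Pi\rho_T\le2$, and the pairs $(k,\nu)$ with $|\lambda_k-\nu|\ge\Delta/2$ contribute at most $1$ in modulus to $\int f\,\Pi\rho_T$.

For each $k$ at most one $\nu$ remains. If $\lambda_k\in\mathcal S_N$, then $\nu=\lambda_k$ and the contribution is $\eta c_ks_k$. Otherwise $\nu$ is a sum of at least two elements, $\lambda_k\le CN^2$, and the contribution has modulus at most $\eta^2c_k$. Since $c_k\le C/\lambda_k$,
$$\int f\,\Pi\rho_T\ge(c\eta-C\eta^2)\log N-C .$$
Fix $\eta$ so small that the bracket is positive.

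With losses, Duhamel's formula gives $\|W_\delta(t)-W^0_\delta(t)\|\le C\varepsilon(1+t)$. By (6), the integral changes by at most $e^{CN}\varepsilon T\le1$. So the voltage of $W_\delta$ at $n$ has essential supremum at least $c\log N-C$, and Lemma 2 applies. ∎

## 4 Dependence on the travel times

For fixed travel times, a statement holds for *generic admittances* if the lines can be ordered so that it holds whenever each $Y_e$ avoids a countable set depending on the preceding ones.

**Theorem 6.** *Fix the graph and the travel times.*

1. *If all ratios $\tau_e/\tau_f$ are rational and $\varepsilon=0$, then $\sup_{t\ge\delta}\|u(t)\|_\infty\le CK$ for all admittances and all $\delta$.*
2. *If some ratio is irrational, the following holds for generic admittances. For every $N\ge2$ there is $\varepsilon_N>0$ such that*
$$\mathcal P\ge c|J|\log N-CK\qquad\text{whenever }\delta\le1/N,\ \varepsilon\le\varepsilon_N .$$

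In case 2, for $\varepsilon=0$ and $J\ne0$, the peak is therefore infinite at $\delta=0$. By Theorem 1 it has the exact order $\log(1/\delta)$ as $\delta\to0$.

We use the torus description of metric graphs due to Barra and Gaspard [BG00]. Let $\kappa\in\mathbb R^d$ be a basis of the additive group generated by the travel times. A rational function of the $e^{j\lambda\tau_e}$ can be written as
$$P(\lambda\kappa)/Q(\lambda\kappa) \tag{8}$$
with trigonometric polynomials $P,Q$ on $\mathbb T^d$ that are coprime as Laurent polynomials. Their common zeros in $(\mathbb C^*)^d$ have complex dimension at most $d-2$. The torus is totally real, so their common zero set $Z\subset\mathbb T^d$ has real dimension at most $d-2$. Hence $Z+\mathbb R\kappa$ has measure zero.

**Lemma 7.** *If $\mathcal S$ has positive lower density in $(0,\infty)$ and $\sin\lambda\tau\ne0$ on $\mathcal S$, then (7) holds.*

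*Proof.* Let $\psi^\lambda$ solve $-\psi''=\lambda^2\psi$ with value $1$ at $g$ and the homogeneous conditions elsewhere. Its value at $n$ has the form (8). Green's formula gives $(\lambda_k^2-\lambda^2)\langle\psi^\lambda,\psi_k\rangle=Y\psi_k'(0)$. So at $\lambda_k\in\mathcal S$ this value has a simple pole with residue $-\frac12a_k\sin\lambda_k\tau$.

At such a pole $Q=0$, and $P$ equals the residue times the derivative of $Q$ along $\kappa$. If the residue has modulus at most $\eta$, then
$$\lambda_k\kappa\in Z_\eta:=\{Q=0,\ |P|\le C\eta\}.$$
Thus $s\kappa$ lies in the compact set $Z_\eta+[0,1]\kappa$ for all $s\in[\lambda_k,\lambda_k+1]$. These intervals have bounded overlap. By equidistribution, the upper density of such poles is at most $C\operatorname{meas}(Z_\eta+[0,1]\kappa)$, which tends to zero with $\eta$.

Therefore $c_k\ge c/\lambda_k$ on a subset of $\mathcal S$ of positive lower density. Partial summation gives (7). ∎

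Call a connected subnetwork *good at a load $p$* if it has a dissociated sequence of eigenfrequencies $\nu_m=hm+O(1)$, with $h>0$, each having an eigenfunction that is nonzero at $p$.

We need the following consequence of Schinzel's theorem on primitive divisors [Sch74]. If $\zeta\ne0$ is algebraic and not a root of unity, there is a number field containing $\zeta$ in which, for every large $M$, some prime ideal $\mathfrak p$ has the property that $\zeta$ is a unit of order exactly $M$ modulo $\mathfrak p$.

**Lemma 8.** *Two lines $e,f$ that meet at a load $p$ and have $\tau_f/\tau_e\notin\mathbb Q$ form a subnetwork that is good at $p$, for all but countably many $Y_f$.*

*Proof.* Put $t_e(\lambda)=\tan\lambda\tau_e$ if the other end of $e$ is a load, and $t_e(\lambda)=-\cot\lambda\tau_e$ otherwise. Define $t_f$ likewise. Every positive root of $Y_et_e+Y_ft_f$ has an eigenfunction equal to $1$ at $p$.

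The positive zeros of $t_e$ are $\beta_m=\pi m/(2\tau_e)$ with $m$ of one parity, and $t_f(\beta_m)$ is finite. The function $Y_et_e+Y_ft_f$ increases between its poles, which do not depend on $Y_f>0$. The gap containing $\beta_m$ therefore contains one root $\nu_m(Y_f)=\beta_m+O(1)$. It is analytic for $Y_f\ge0$, and
$$\nu_m'(0)=-\frac{t_f(\beta_m)}{Y_e\tau_e}=\frac{j}{Y_e\tau_e}\,\frac{\pm\zeta^m+1}{\pm\zeta^m-1},\qquad\zeta=e^{j\pi\tau_f/\tau_e}.$$
The sign is independent of $m$, and $\zeta$ is not a root of unity.

Consider a nontrivial combination of the last fractions with coefficients in $\{0,\pm1,\pm2\}$. Let $m$ be its largest index, and put $M=m$ for the upper sign and $M=2m$ for the lower one.

If $\zeta$ is transcendental, the combination is nonzero, because as a rational function it has a pole at a primitive $M$th root of unity. If $\zeta$ is algebraic and $m$ is large, choose $\mathfrak p$ as above. Only finitely many prime ideals divide $2$, so we may assume $\mathfrak p\nmid2$. The term with index $m$ has negative valuation at $\mathfrak p$, and no other term does. Again the combination is nonzero.

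After discarding finitely many indices, each such combination of the $\nu_m(Y_f)$ is a nonconstant analytic function. Together these functions have countably many zeros. ∎

**Lemma 9.** *Let a subnetwork be good at $p$, and add a line $f$ with at least one end at one of its loads. The result is good at $p$ for all but countably many $Y_f$.*

*Proof.* For $Y_f>0$ the eigenvalues $\nu^2$ and the real normalized eigenfunctions $\psi$ can be arranged in analytic branches [Kat76, Chapter VII]. Along a branch,
$$\frac{d\nu^2}{dY_f}=\int_f(\psi'^2-\nu^2\psi^2)\,dz=\big[\psi\psi'\big]_0^{\tau_f}.$$
On a fixed interval, the supremum and $L^2$-norms of solutions of $-\psi''=\nu^2\psi$ are equivalent uniformly in $\nu$. Hence $|\psi|\le C$ at the old nodes and $|\psi'|\le C\nu Y_f^{-1/2}$ on $f$. At a new end, $\psi\psi'=0$. It follows that $|d\nu/dY_f|\le CY_f^{-1/2}$, with $C$ independent of $Y_f$ and of the branch.

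So each branch has a limit as $Y_f\to0$ and stays within $C\sqrt{Y_f}$ of it. Only finitely many branches have their limit in a given bounded set.

The Green's function $\sum\psi(p)^2/(\nu^2-\lambda^2)$ is the $(p,p)$ entry of the inverse of the nodal matrix built from $\lambda Y_e\cot\lambda\tau_e$ and $-\lambda Y_e/\sin\lambda\tau_e$. After elimination of a possible new end, the line $f$ adds $Y_f$ times a fixed meromorphic matrix. On a small circle around $\nu_m$, the Green's function therefore converges to that of the old subnetwork, which has a nonzero residue at $\nu_m$. Thus some branch with limit $\nu_m$ has $\psi(p)\not\equiv0$.

Choose one such branch for each $m$. Their nontrivial combinations with coefficients in $\{0,\pm1,\pm2\}$ are analytic and have nonzero limits. Exclude the countably many zeros of these combinations and of the functions $\psi(p)$. ∎

*Proof of Theorem 6.* In case 1, cut all lines into cells of a common travel time $h$. Collect into a vector the characteristic variables $\sqrt{Y_e}\,v\pm i/\sqrt{Y_e}$ at a fixed distance from the upstream end of each cell. Scattering at the nodes conserves energy, so $S(h)$ acts on this vector by an orthogonal matrix. Hence $S(t)$ is uniformly bounded on $L^\infty$, and Lemma 2 gives the claim.

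In case 2, connectedness provides two lines with irrational ratio that meet at a load. Start from these with Lemma 8. If a subnetwork is good at $p$, and $p'$ is a load whose only line in it leads to $p$, then it is also good at $p'$. Indeed, $\psi(p')=\psi'(p')=0$ would force $\psi(p)=0$.

Using Lemma 9, add the lines of a shortest path to $n$ one by one, and then all remaining lines. For generic admittances the whole network is good at $n$. The resulting frequencies are among the $\lambda_k$ and satisfy $\sin\lambda_k\tau\ne0$. Lemmas 7 and 5 finish the proof. ∎

## 5 Dependence on the feeder

Assume now that there are at least two lines. Fix arbitrary travel times and admittances outside the feeder, and vary only $\tau$ and $Y$.

Remove the feeder, and let $\mathcal D$ be the set of eigenfrequencies of the remaining network with the condition $\psi(n)=0$. For positive $\lambda\notin\mathcal D$, let $\varphi$ solve $-\varphi''=\lambda^2\varphi$ there, with $\varphi(n)=1$ and the homogeneous conditions elsewhere. The susceptance
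$$B(\lambda)=\lambda^{-1}\sum_eY_e\,\partial\varphi_e(n)$$
extends to an odd meromorphic function of the form (8), where $\kappa$ now refers to the remaining lines. Green's formula gives $\lambda B=\sum_e\int Y_e(\lambda^2\varphi^2-\varphi'^2)$ and $(\lambda B)'=2\lambda\sum_e\int Y_e\varphi^2$. We obtain a form of Foster's reactance theorem:
$$B'(\lambda)=\sum_e\int Y_e(\varphi^2+\varphi'^2/\lambda^2)\,dz\ge c>0. \tag{9}$$
The inequality holds because the bracket is constant and at least $1$ on a line at $n$.

We exclude the countably many $\tau$ that lie in the rational span of $\kappa$, or for which $\sin2\lambda\tau=0$ at a point of $\mathcal D$ or at a positive zero of $B$. Outside $\mathcal D$, the $\lambda_k$ are exactly the positive roots of
$$B(\lambda)=Y\cot\lambda\tau . \tag{10}$$
A given $\lambda\in\mathcal D$ solves (10) for at most one $Y$. It is also one of the $\lambda_k$ for at most one $Y$, since by Green's formula all solutions with $\varphi(n)=1$ have the same flux at $n$. We exclude these countably many $Y$.

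An eigenfunction satisfies $\|\psi'\|=\lambda\|\psi\|$ in $L^2(Y_e\,dz)$. Together with (9), this gives
$$a_k=\frac{2Y}{Y\tau+B'(\lambda_k)\sin^2\lambda_k\tau}. \tag{11}$$

### 5.1 A rate in terms of the losses

**Theorem 10.** *In a network with at least two lines, for almost every $\tau$ and then almost every $Y$, the bound*
$$\mathcal P\ge c|J|\min\{\log(1/\delta),\ \log\log(3/\varepsilon)\}-CK$$
*holds for all $\delta\in[0,1]$ and all losses with $\varepsilon\le1$.*

We first select well-behaved zeros of $B$, and then recall a form of Cartan's estimate [Lev96, Lecture 11].

**Lemma 11.** *There are $b>0$, $r\in(0,1)$ and an $r$-separated set $\mathcal B\subset(r,\infty)$ of zeros of $B$, all independent of the feeder, with the following properties.*

1. *For $\beta\in\mathcal B$, the function $B$ is holomorphic with $|B'-b|\le b/2$ on $|\lambda-\beta|\le r$.*
2. *For every admissible $\tau$ and $\eta>0$, the set $\{\beta\in\mathcal B:|\cos\beta\tau|<\eta\}$ is infinite and has bounded gaps.*

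*Proof.* Write $B$ as in (8), and choose a line in direction $\kappa$ on $\mathbb T^d$ that avoids $Z$. By density of $\mathbb R\kappa$ and (9), the function $P/Q$ is real along this line, with derivative at least $c$ between its poles. Since $B$ is odd, $P/Q$ takes both signs on open sets, which the line visits again and again. A change from negative to positive values cannot occur at a pole. So there is a point $\theta$ with $P(\theta)=0\ne Q(\theta)$.

Let $b>0$ be the derivative along $\kappa$ at $\theta$. Choose $r$ such that, for $\theta'$ near $\theta$, the function $\zeta\mapsto(P/Q)(\theta'+\zeta\kappa)$ is holomorphic on $|\zeta|\le2r$ with derivative within $b/2$ of $b$. Let $\mathcal B$ consist of all zeros $\beta>r$ with property 1. It is $r$-separated because $B$ is injective on these discs.

The flow $s\mapsto(s\kappa,s\tau)$ on $\mathbb T^{d+1}$ is minimal. It returns to every neighborhood of $(\theta,\pi/2)$ with bounded gaps. For a small neighborhood, each large return time is close to an element of $\mathcal B$. This proves property 2. ∎

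**Lemma 12.** *Let $\Omega\subset\mathbb C$ be an open disc containing a compact set $E$ and a compact real interval $I$. There is $C=C(\Omega,E,I)$ with the following property. If $f$ is holomorphic with $\sup_\Omega|f|\le e^M$ and $\max_E|f|\ge e^{-M}$, where $M\ge1$, then*
$$\operatorname{meas}\{x\in I:|f(x)|<e^{-CML}\}\le e^{-L}\qquad(L\ge1).$$

*Proof.* Take a smaller concentric open disc containing $E\cup I$. By Jensen's inequality, $f$ has $l\le CM$ zeros $z_1,\dots,z_l$ there. Divide by their Blaschke factors for $\Omega$. The quotient is bounded by $e^M$ and has no zeros in the smaller disc. By Harnack's inequality, its modulus is at least $e^{-CM}$ on $I$. Thus $|f(x)|\ge e^{-CM}\prod_k|x-z_k|$ on $I$. By Cartan's lemma, the product is at least $\eta^l$ outside a set of measure $C\eta$. Take $\eta=e^{-L}/C$. ∎

*Proof of Theorem 10.* For an integer $N$, let $m$ range over the nonzero vectors with entries in $\{0,\pm1,\pm2\}$ indexed by $\mathcal B\cap(0,N]$. There are at most $e^{CN}$ of them.

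*Step 1: choice of $\tau$.* Put
$$h_m(\tau)=\sum_\beta m_\beta\frac{\cot\beta\tau}{B'(\beta)},\qquad\text{so that}\qquad h_m'(jy)=\sum_\beta\frac{m_\beta\,\beta}{B'(\beta)\sinh^2\beta y}. \tag{12}$$
Let $\beta_0$ be the smallest index with $m_{\beta_0}\ne0$. In the second sum, the ratio of the term $\beta$ to the term $\beta_0$ has modulus at most
$$6\big(1+(\beta-\beta_0)/r\big)e^{-2(\beta-\beta_0)y}.$$
For a large $y=y_0$, independent of $m$ and $N$, these ratios sum to at most $\frac12$ over $\beta>\beta_0$. Hence $|h_m'(jy_0)|\ge e^{-CN}$, and $|h_m|\ge e^{-CN}$ somewhere on $|\tau-jy_0|\le1$. We may also assume $|\sin\beta\tau|\ge1$ on this disc.

The function $h_m(\tau)\prod_{\beta\in\mathcal B,\,\beta\le N}\sin\beta\tau$ is entire and bounded by $e^{CN^2}$ on any fixed disc. On the real axis its modulus is at most $|h_m|$. Apply Lemma 12 with $M=CN^2$ and $L$ a large multiple of $N$, sum over $m$, and use the Borel–Cantelli lemma. For almost every $\tau$ we get
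$$|h_m(\tau)|\ge e^{-CN^3}\quad\text{for all large $N$ and all }m. \tag{13}$$

*Step 2: continuation in $Y$.* Fix such a $\tau$ and an integer $Y_*\ge1$. Let $\Omega=\{|Y-Y_*|<Y_*+b/(8\tau)\}$ and $\Psi(\lambda)=B(\lambda)-Y\cot\lambda\tau$. Choose first $r'\le r$ and then $\eta$ small. For $\beta\in\mathcal B$ with $|\cos\beta\tau|<\eta$, for $Y\in\Omega$ and for $|\lambda-\beta|\le r'$, we then have $|\sin\lambda\tau|\ge\frac12$ and
$$\operatorname{Re}\Psi'(\lambda)=\operatorname{Re}\Big(B'(\lambda)+\frac{Y\tau}{\sin^2\lambda\tau}\Big)\ge\frac b4,\qquad|\Psi(\beta)|<\frac{br'}8 .$$
By Rouché's theorem, $\Psi$ has exactly one zero $\lambda_\beta(Y)$ in this disc, and it lies within $r'/2$ of $\beta$. It is holomorphic on $\Omega$ and real for real $Y$. Moreover, $\lambda_\beta'(0)=\cot(\beta\tau)/B'(\beta)$.

For admissible $Y\in(0,Y_*]$, let $\mathcal S$ be the set of these roots. Each is at distance at least $r'/2$ from the other $\lambda_k$. By (11) and Lemma 11, $\mathcal S$ satisfies (7).

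*Step 3: choice of $Y$.* Let $m$ be supported on the selected $\beta$. The function $\sum m_\beta\lambda_\beta(Y)$ is bounded by $CN^2$ on $\Omega$, and its derivative at $0$ is $h_m(\tau)$. By (13), Lemma 12 applies with $M=CN^3$. As in Step 1, for almost every $Y\le Y_*$ we obtain $\Delta(N)\ge e^{-CN^4}$ for large $N$. Since $\Delta$ is nonincreasing, this holds for all $N\ge2$ after enlarging $C$.

Apply Lemma 5 with $N=\min\{1/\delta,\,c(\log(1/\varepsilon))^{1/4}\}$. If $N<2$, the claim is trivial for large $C$. If $\delta=\varepsilon=0$, let $N\to\infty$. ∎

### 5.2 Exact constants without losses

The initial wave carries the current $YJ$. Relative to this wave, the leading constants do not depend on the network.

**Theorem 13.** *Let the network have at least two lines, and let $\varepsilon=0$ and $J\ne0$. For all but countably many $\tau$, and then all but countably many $Y$, the following holds.*

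1. *For $0<\delta\le1$, the generator current satisfies*
$$\sup_{t\ge\delta}|i(t,0)|=\tfrac2\pi Y|J|\log(1/\delta)+O(K).$$
2. *At all but countably many points $z$ of the feeder, as $\delta\to0$,*
$$\sup_{t\ge\delta}|v(t,z)|=\big(\tfrac4{\pi^2}+o(1)\big)|J|\log(1/\delta).$$
3. *For $\delta=0$, the upper and lower densities of $\{t>0:|i(t,0)|>MY|J|\}$ are both*
$$\exp\big(-\exp(\tfrac\pi2M+O(1))\big)\qquad(M\to\infty).$$
*Here $O(1)$ may also depend on $K/|J|$.*

**Lemma 14.** *For all but countably many $\tau$, and then all but countably many $Y$, the $\lambda_k$ are linearly independent over $\mathbb Q$.*

*Proof.* The function $B-Y\cot\lambda\tau$ increases between its poles, which do not depend on $Y>0$. Each gap between poles in $[0,\infty)$ carries one analytic branch of roots. As $Y\to0$, the branch converges to a zero of $\Phi=B\tan\lambda\tau$, since it solves $\Phi=Y$ and these zeros are discrete.

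The positive zeros of $\Phi$ are the positive zeros $\beta$ of $B$ and the numbers $\pi l/\tau$. All are simple, so different branches have different limits, and branches with a positive limit are analytic at $Y=0$. Only the first branch can tend to zero. It is then at least $c\sqrt Y$, since $\Phi$ is even, and so it cannot occur in a linear relation that holds identically in $Y$.

Differentiating an identical integer relation at $Y=0$ gives
$$\sum_\beta m_\beta\frac{\cot\beta\tau}{B'(\beta)}+\sum_l\frac{m'_l}{\tau B(\pi l/\tau)}=0. \tag{14}$$
Suppose that (14) holds identically in $\tau$. The second sum is meromorphic at $\tau=\infty$, and the first converges exponentially fast as $\tau\to j\infty$. Hence both are constant. As in (12), the smallest $\beta$ dominates the derivative of the first sum, so $m=0$.

Let $\beta_1$ be the smallest positive zero of $B$, which exists by Lemma 11. If $l$ is the largest index with $m_l'\ne0$, its term is the only one with a pole at $\tau=\pi l/\beta_1$. Thus $m'=0$ as well.

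Each nontrivial equation (14) therefore has only countably many solutions $\tau$. For all other $\tau$, no nontrivial integer combination of branches vanishes identically, and each has countably many zeros $Y$. ∎

The next lemma follows the classical Fourier Tauberian proof of the local Weyl law. Let $\mathcal T$ be the discrete set of numbers $\pm\sum_em_e\tau_e$ with integers $m_e\ge0$.

**Lemma 15.** *For $\Lambda\ge1$ and fixed $s\notin\mathcal T$,*
$$\sum_{\lambda_k\le\Lambda}b_k=\frac2\pi\log\Lambda+O(1),\qquad\sum_{\lambda_k\le\Lambda}b_k\cos\lambda_ks=O_s(1).$$

*Proof.* Consider the distribution $E(t)=\sum a_k\cos\lambda_kt$. Let $\chi$ be smooth, odd and supported in a small interval $(-\eta,\eta)$. Solve $v_{tt}+\mathcal Lv=0$ with $v_t(0)=0$, and with $v(0)=\chi$ on the feeder and zero elsewhere. The eigenfunction expansion gives $v_z(t,0)=\frac12(E*\chi')(t)$.

By d'Alembert's formula, this equals $\chi'(t)$ for $|t|<\tau$. It vanishes at distance more than $\eta$ from $\mathcal T$, because the nodes split pulses without changing their shape. Take for $\chi$ the derivative of an even mollifier and let $\eta\to0$. We find that $E$ is locally affine off $\mathcal T$, and that near $0$ it is twice the Dirac mass plus an affine function.

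Place the mass $a_k$ at each of $\pm\lambda_k$. The resulting measure $\mathfrak m$ has Fourier transform $2E$ and bounded mass on unit intervals. Let $\rho$ be a Schwartz function of integral one whose Fourier transform is supported sufficiently near $0$. Then $\rho*\mathfrak m-2/\pi$ and $\rho*(e^{j\lambda s}\mathfrak m)$ are Schwartz functions. Integration over $[-\Lambda,\Lambda]$ gives
$$\sum_{\lambda_k\le\Lambda}a_k=\frac2\pi\Lambda+O(1),\qquad\sum_{\lambda_k\le\Lambda}a_k\cos\lambda_ks=O_s(1).$$
Now use $b_k=a_k/\lambda_k+O(\lambda_k^{-2})$ and partial summation. ∎

*Proof of Theorem 13.* For $\delta>0$ the series (5) converges absolutely. By Lemma 14 and Kronecker's theorem, the supremum of each component over $t\ge0$ is the sum of the moduli of its coefficients. Replacing $|s_k|$ by the indicator of $\lambda_k\le1/\delta$ changes this sum by $O(1)$. Lemmas 2 and 15 give assertion 1.

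For assertion 2, take $z$ with $2lz\notin\mathcal T$ for all $l\ge1$. Insert
$$|\sin\lambda_kz|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2l\lambda_kz}{4l^2-1},$$
divide by $\log(1/\delta)$, and use Lemma 15 and dominated convergence in $l$.

For assertion 3, Lemma 2 gives $i(t,0)/(YJ)=\sum b_k\sin\lambda_kt+O(K/|J|)$. By the Kronecker–Weyl theorem and (6), the series has the limiting distribution of $X=\sum b_k\sin\Theta_k$, with independent uniform phases $\Theta_k$. Bounded shifts of $M$ are absorbed in the claim, so it suffices to estimate the tails of $X$. We split the sum as in Montgomery's treatment of such series [Mon80].

Take $\Lambda=ce^{\pi M/2}$ with $c$ so small that $\sum_{\lambda_k\le\Lambda}b_k\le M-1$. Since $\sum_{\lambda_k>\Lambda}b_k^2\le C/\Lambda$, Hoeffding's inequality gives $\Pr(|X|\ge M)\le2e^{-c\Lambda}$.

Conversely, take $\Lambda=Ce^{\pi M/2}$ with $C$ large. Require $\sin\Theta_k\ge1-\lambda_k/\Lambda$ for all $\lambda_k\le\Lambda$, and require the remaining sum to be nonnegative. Then $X\ge\frac2\pi\log\Lambda-O(1)>M$. This event has probability at least
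$$\frac12\prod_{\lambda_k\le\Lambda}c\sqrt{\lambda_k/\Lambda}\ge e^{-C\Lambda},$$
because $\lambda_k\ge ck$. ∎

## 6 Summary and future work

In our setting, the switching transient converges exponentially in the supremum norm whenever all loss rates are positive. Its peak need not be bounded uniformly in the losses. For lossless networks with generic admittances, boundedness after a jump is equivalent to commensurability of the travel times. For instance, the star network of [FG21] has travel times $2\sqrt6$, $2\sqrt6$ and $6$. With these travel times, generic admittances and no losses, a jump at any generator makes the voltage at the load unbounded.

Two questions remain open. For a sudden switch with comparable loss rates and almost every feeder, we have only placed the peak between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. The doubly exponential tail in Theorem 13 suggests, but does not prove, that the lower bound has the right order. Also, our exceptional sets are not explicit, so the lower bounds do not decide a prescribed choice of admittances, such as equal ones.
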